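# The Exact Search Cost of Entity Resolution with Crowd Errors and Layered Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study which questions to ask error-prone humans when machine evidence about the records is already available. Suppose that n records must be linked to a catalog of k entities, and that each human answer is independently wrong with a known probability p < 1/2. We assume that the evidence is *layered*, which covers arbitrary record-to-catalog scores, forests of record-to-record scores, and one-to-one linkage without scores. We find the minimum expected number of questions spent on non-matching pairs, as the probability of a wrong outcome tends to zero. The formula is exact for every n, k, p and all layered evidence, and it holds against all adaptive strategies. In particular, comparing unresolved records with each other never lowers this cost. The proof counts polynomials that vanish to prescribed orders. It also locates the total budget needed, up to explicit additive terms. With no catalog, no evidence and a uniform prior on clusterings, the threshold for fixed p is $(1+o(1))\,n^2/(2(1-2p)^2\ln n)$ questions.

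## I. INTRODUCTION

Entity resolution (ER) groups the records that describe the same entity. In a hybrid system, a machine first scores pairs of records, and humans are then asked about selected pairs. Humans are paid per question and they make mistakes, so the choice of questions matters.

Verroios and Garcia-Molina [1] formalized this choice. They weigh each answer by its probability of being correct, and they judge a question by the expected probability of the Maximum Likelihood (ML) clustering after it is answered. Their analysis looks one question ahead. It does not say what the best complete strategy is, or what that strategy costs.

The difficulty comes from questions between two unresolved records. One such answer carries information about both records, and it leaves them correlated. After many such answers, the posterior is a weighted coloring model on a graph that the strategy itself has chosen. One might expect a clever strategy to profit by letting each answer serve several records.

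In this paper, we show that for layered evidence there is no such profit in the *search cost*, the number of questions spent on non-matching pairs. An optimal strategy handles one record at a time and always asks about its likeliest entity. For a single record this rule is classical. Our contribution is the matching lower bound for many records.

Our approach is algebraic. We treat each possible outcome as a point of $\mathbb R^n$ and each question as a hyperplane. Errors correspond to orders of vanishing. The formula for the dimension of a sum of two subspaces then limits what any question can achieve.

Our contributions are the following:

- We prove an inequality that constrains every adaptive strategy under arbitrary evidence (Lemma 1, Section III).
- We derive the exact optimal search cost for layered evidence with a catalog (Theorem 1). This covers the error model of [1] and a family of asymmetric and graded answers.
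- We locate the total budget at which the ML clustering becomes reliable, for layered evidence with or without a catalog (Theorem 2).
- We give the algorithm that attains these bounds, in Section IV.
- We find the sharp budget threshold for the uniform prior of [1] without machine evidence (Theorem 3 and Section V).

The exact result counts only non-matching questions, while the budget results count all questions. We do not determine the optimum for arbitrary evidence or for arbitrary asymmetric error rates.

### A. Running Example

A catalog has two people, A and B, and we must identify two photos, a and b. An image algorithm says YES for (a, A) with confidence 0.6. A human says YES for (a, b). Humans are correct with probability 0.8.

We may ask about any of five pairs, in any order and as often as we like. Theorem 1 shows that, as the chance of a wrong outcome tends to zero, the best strategy spends exactly 19/9 questions on non-matching pairs, in expectation.

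## II. PRELIMINARIES

### A. Model

There are n records and a *catalog* with one entry for each of $k\ge2$ distinct entities. Every record belongs to one of these entities. A *labeling* $\sigma\in[k]^n$ gives the entity of each record. A *node* is a record or a catalog entry, and a question is a pair of nodes that contains a record.

As in [1], each initial answer comes with a probability $p_c$ of being correct. A YES has weight $p_c/(1-p_c)$ and a NO has weight $(1-p_c)/p_c$. Let $w_{uv}\in[0,\infty)$ be the product of the weights of the initial answers on the pair $(u,v)$. Starting from equally likely labelings, the evidence gives the distribution

$$f(\sigma)\ \propto \prod_{(u,v)\text{ match under }\sigma} w_{uv}.$$

We assume that some labeling has positive weight.

New answers are independent given $\sigma$, even when a question is repeated. Each answer has an integer *score* $\xi$ from a finite set. The score has a known law $P_1$ on matching pairs and a known law $P_0$ on non-matching pairs. We assume that, for some $r\in(0,1)$,

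$$P_1(\xi)=r^{-\xi}P_0(\xi),\qquad\text{and the lowest possible score is }-1. \tag{1}$$

Let $\mu=-\sum_\xi \xi P_0(\xi)$. Since $P_0\ne P_1$, we have $\mu>0$, and the mean score under $P_1$ is also positive.

The main case is the *symmetric model* of [1], in which each answer is wrong with probability $p\in(0,1/2)$. Here YES scores $+1$, NO scores $-1$, $r=p/(1-p)$, and

$$\mu=\theta:=1-2p=\frac{1-r}{1+r}.$$

Condition (1) also allows "don't know" answers, several grades of YES, and some asymmetric errors. For example, false-positive rate 1/21 and false-negative rate 5/21 give $r=1/4$ and scores $+2$ and $-1$.

### B. Layered Evidence

Order the nodes with the catalog first, followed by the records $1,\dots,n$. The *parents* of record u are the earlier nodes v with $w_{uv}\ne1$. Two nodes are *known to be distinct* if both are catalog entries or if their pair has weight 0.

**DEFINITION 1. Layered evidence:** The evidence is layered if, for some order of the records, any two parents of the same record are known to be distinct.

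Examples include:

- arbitrary machine scores between records and catalog entries;
- arbitrary scores on a forest of records, where each root may also have arbitrary scores against the catalog;
- one-to-one linkage without scores, in which all records are known to be distinct.

**DEFINITION 2. Profile:** If u has parents $v_1,\dots,v_m$, its profile $\pi_u$ is the length-k vector $(w_{uv_1},\dots,w_{uv_m},1,\dots,1)$, normalized to sum to 1.

We call the coordinates of a profile *slots*. Given the earlier labels, slot $i\le m$ stands for the entity of $v_i$. The remaining *tail* slots stand for the other entities, in any order determined by the earlier labels.

The parents have distinct labels in every prefix of positive weight. Hence the normalizing constant of $\pi_u$ does not depend on that prefix. It follows that the slots $i_u$ occupied by the records are independent, and that on the support of f,

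$$f(\sigma)=\prod_u\pi_u(i_u). \tag{2}$$

In the running example, $\pi_a=(0.6,0.4)$ and $\pi_b=(0.8,0.2)$.

### C. Cost of a Strategy

A *strategy* chooses questions adaptively, possibly at random, stops almost surely, and outputs a labeling. A question is a *hit* if its two nodes truly match, and a *miss* otherwise. Let X be the number of misses. Let W be minus the total score of the answers to the misses. In the symmetric model, W is the number of NOs minus the number of YESes on non-matching pairs.

**DEFINITION 3. Search cost:** The optimal search cost is

$$\mathrm{OPT}=\lim_{\delta\to0}\ \inf\{\,\mathbb E X:\ \Pr(\text{output}\ne\sigma)\le\delta\,\}.$$

We also consider a budget on all questions. Let $\mathrm{Succ}(T)$ be the largest probability of a correct output with at most T questions. Equivalently, it is the largest achievable expected posterior probability of the ML clustering. The criterion of [1] is the case $T=1$.

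## III. THEORETICAL RESULTS

We begin with an overview. Lemma 1 bounds every strategy by a count of polynomials. Lemmas 2 and 3 evaluate this bound for layered evidence. Theorem 1 then gives the exact search cost, and Theorems 2 and 3 give the total budget. All proofs are in the Appendix.

For a real polynomial $P(x_1,\dots,x_n)$, let $\mathrm{ord}_\sigma P$ be its order of vanishing at the point $\sigma$. Let $R_d$ be the space of polynomials of total degree at most d, with $R_{-1}=\{0\}$. Fix $z\in(r,1)$ and put $\beta=r/z$.

**DEFINITION 4. Potential:** For $F:[k]^n\to[0,\infty)$, let

$$\|P\|_F=\max_\sigma F(\sigma)\,\beta^{\mathrm{ord}_\sigma P},\qquad \|0\|_F=0.$$

For $\lambda>0$, the set $\{P\in R_d:\|P\|_F\le\lambda\}$ is a linear subspace. Let $h_F(d,\lambda)$ be its codimension in $R_d$. The potential of F is

$$G(F)=\sum_{d\ge0}z^d\int_0^\infty h_F(d,\lambda)\,d\lambda .$$

**LEMMA 1.** For arbitrary evidence and every strategy,

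$$\mathbb E\big[z^{W}\,\mathbf 1\{\text{output}=\sigma\}\big]\le(1-z)(1-r)^n\,G(f).$$

This remains true if a question may test any affine equation in $\sigma$.

Since $z<1$, the lemma limits how often a strategy can be correct while W is small. To evaluate the bound, we need the cost of a single profile.

**DEFINITION 5. Profile cost:** For a profile $\pi$, let

$$c(\pi)=\frac{1-r}{\mu}\sum_{i<j}\ \sum_{s,t\ge0}\min\big(\pi_i r^s,\ \pi_j r^t\big).$$

For layered evidence, let $C=\sum_u c(\pi_u)$.

Summing the geometric series, a pair of entries $a\ge b>0$ contributes

$$\frac1\mu\Big((m+1)\,b+\frac{a\,r^{m+1}+b\,r}{1-r}\Big),\qquad m=\lfloor\log_{1/r}(a/b)\rfloor .$$

In the running example, $r=1/4$ and $\mu=0.6$. Thus $c(\pi_a)=11/9$, $c(\pi_b)=8/9$ and $C=19/9$.

An *atom* of $\pi$ is a pair $(i,t)$ with $\pi_i>0$ and $t\in\{0,1,\dots\}$. For $\beta\in[r,\sqrt r]$, list the atoms by decreasing $\pi_i\beta^t$, breaking ties by slot. Draw the atom $(i,t)$ with probability $(1-r)\pi_ir^t$. Let $Y_\beta$ be the number of atoms of other slots that precede it in the list.

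**LEMMA 2.** $\mathbb EY_\beta\ge\mu\,c(\pi)$, with equality for $\beta=r$. Moreover, $\mathbb EY_\beta^2\le Bk^2$, where B depends only on r.

**LEMMA 3.** For layered evidence, every strategy, and $0<\eta\le\eta_0:=\frac12\ln(1/r)$,

$$\mathbb E\big[e^{-\eta W}\,\mathbf 1\{\text{output}=\sigma\}\big]\le\exp\big(-\eta\mu C+Bnk^2\eta^2\big).$$

We can now state the main result.

**THEOREM 1.** Suppose that a catalog is available, the evidence is layered, and the answers satisfy (1). Then

$$\mathrm{OPT}=C.$$

Algorithm 1 attains this value in the limit, using only record-to-catalog questions.

The formula shows what errors cost. With error-free answers, trying the entities of each record in decreasing order of probability makes $C_0=\sum_u\sum_{i<j}\min(\pi_u(i),\pi_u(j))$ misses in expectation.

**COROLLARY 1.** In the symmetric case of Theorem 1, $\mathrm{OPT}\ge C_0/(1-2p)^2$. Equality holds exactly when every profile is uniform on its support. In particular, one-to-one linkage of n records to n entries, without scores, has

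$$\mathrm{OPT}=\frac{n(n-1)}{4(1-2p)^2}.$$

The same quantity C governs the total budget.

**THEOREM 2.** Suppose that the evidence is layered and the answers satisfy (1). For each $\delta\in(0,1/2)$ there is a constant A, depending only on $\delta$ and the answer laws, such that the following hold.

(a) With a catalog,

- $\mathrm{Succ}(T)\le\delta$ if $T\le C-Ak\sqrt n$;
- $\mathrm{Succ}(T)\ge1-\delta$ if $T\ge C+A\big(k\sqrt n+n\ln(nk)\big)$.

(b) Suppose that k is known but there is no catalog. All evidence and all questions are then between records, and the output is a clustering. In this case,

- $\mathrm{Succ}(T)\le\delta$ if $T\le C-A(k\sqrt n+k^2)$;
- $\mathrm{Succ}(T)\ge1-\delta$ if $T\ge C+A\big(k\sqrt n+(n+k^2)\ln(nk)\big)$.

Whenever C dominates the additive terms, the threshold is sharp.

Finally, consider the prior of [1], under which all clusterings are equally likely. It produces about $n/\ln n$ entities. The term $k^2\ln(nk)$ is then comparable to C, so we need a separate algorithm.

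**THEOREM 3.** Consider the symmetric model with fixed p, with no catalog and no initial evidence. Let the true clustering be uniform among all clusterings of n records. For every fixed $\varepsilon>0$, as $n\to\infty$,

$$\mathrm{Succ}(T)\to\begin{cases}0&\text{if }T\le(1-\varepsilon)T^*,\\ 1&\text{if }T\ge(1+\varepsilon)T^*,\end{cases}\qquad T^*=\frac{n^2}{2(1-2p)^2\ln n}.$$

## IV. QUESTION SELECTION ALGORITHM

Algorithm 1 resolves the records in the layered order. It does not repeat a question until the pair is settled. It moves on as soon as another entity becomes more likely, and it may return later.

**Algorithm 1** LIKELIEST

```
Input: layered evidence, a threshold Γ ≥ 2, a cap N
1: for u = 1, ..., n do
2:    map slots to entities, using the labels given to u's parents
3:    v := π_u
4:    while max v < Γ and u has had fewer than N questions do
5:       i := the lowest slot with the largest v_i
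6:       ask about u and the catalog entry of slot i; get score ξ
7:       v_i := v_i · r^(−ξ)
8:    label u with the entity of the largest v_i
```

We analyze the *ideal run*, in which line 2 uses the true labels of the parents. The actual run agrees with it until the first wrong label.

**LEMMA 4.** In the ideal run, let $X_u$ be the number of misses that the loop for u would make if it never stopped. The $X_u$ are independent, $\mathbb EX_u=c(\pi_u)$, and $\mathbb EX_u^2=O(k^2)$. With $N=\infty$ and finite $\Gamma$, each loop errs with probability at most $1/\Gamma$ and makes $O(\ln(k\Gamma))$ hits in expectation.

## V. RESOLUTION UNDER THE UNIFORM PRIOR

Without a catalog, we must also make sure that no two clusters should be merged. Checking every pair of clusters from scratch would cost a constant fraction of $T^*$. However, the search has already collected many NO answers between clusters. Like the SCC algorithm of [1], we pool all answers between two clusters.

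Let $\kappa=n/\ln n$, and set

$$n_0=\lceil3\kappa\ln\ln n\rceil,\qquad J=\lceil3\log_{1/r}\ln n\rceil,\qquad \Lambda=\lceil2\log_{1/r}n\rceil .$$

A *test of depth a* repeats one question. It *rejects* when the NOs lead by a, and it *accepts* when the YESes lead by $2\Lambda$.

We keep a list of *blocks* of records, each represented by its first record. To *search* for u, we order the list at random and make up to J passes through it. In each pass, we test u against each representative at depth 1. The search ends when a test accepts, and u then joins that block.

The *load* of two blocks is the number of NOs minus the number of YESes between them.

**Algorithm 2** POOLED

```
1: Search for each of the first n_0 records. A record whose
   search fails starts a new block, which is added to the list.
2: Search for each remaining record, keeping the list fixed.
   A record whose search fails becomes an unlisted singleton block.
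3: For each pair of blocks with load L < Λ, test their
   representatives at depth Λ − L.
4: Merge the blocks connected by accepted tests; output the result.
```

The Appendix shows that line 3 tests only a vanishing fraction of the pairs of blocks.

## VI. RELATED WORK

Our evidence model and budget objective come from [1]. Asking about the likeliest match first was proposed for error-free crowds in [2], and [3] showed that it can perform badly for general evidence. Reference [4] gives another heuristic for crowd errors.

The closest exact result is due to Lutz, de Panafieu, Scott and Stein [5]. For error-free answers and a uniformly random clustering, they characterize the strategies with the smallest expected number of questions. Theorem 1 concerns a different cost, and it allows both errors and machine evidence. Theorem 3 treats their prior when answers can be wrong.

Mazumdar and Saha [6] prove a lower bound of order $nk/(1-2p)^2$ for persistent errors, and Xia and Huang [7] give further upper and lower bounds in that model. References [8] and [9] analyze repeatable noisy questions. These bounds leave constant or logarithmic factors open. Teo et al. [10] find the coefficient of $\ln(1/\delta)$ in the total number of questions, for a fixed set of records and $\delta\to0$. That coefficient measures the cost of verification. It does not capture the search cost, which stays bounded in this limit.

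Rules that probe the likeliest location of a single target go back to Feldman [11], Zigangirov [12] and Castañón [13]. We claim no novelty for the inner loop of Algorithm 1.

Our lower bound uses several known algebraic ideas. High-order vanishing on a grid is the subject of the method of multiplicities [14] and of [15]. Dividing out a hyperplane is the residual step of the Horace method [16]. The quotient polynomial in the proof of Lemma 3 is analogous to those in Gröbner bases for coloring chordal graphs [17]. We know of no earlier published use of these ideas to bound the cost of noisy adaptive questions.

## VII. CONCLUSION

We determined the optimal search cost of linking records to a catalog under crowd errors and layered evidence. It is the sum of explicit costs, one for each record, and no scheme of record-to-record questions improves on it. The same inequality gives budget thresholds, with or without a catalog.

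Two problems remain open. The first is to evaluate the bound of Lemma 1 beyond layered evidence, and to decide when it is tight. The second is to remove condition (1), and so cover all asymmetric error rates.

## APPENDIX: PROOFS

Implicit constants depend only on the answer laws and, in Theorem 2, on $\delta$.

### A. Proof of Lemma 1

The potential is finite, because $h_F(d,\lambda)\le\dim R_d$ and $h_F(d,\lambda)=0$ for $\lambda\ge\max F$. It is nondecreasing in F, and $G(aF)=aG(F)$ for $a>0$.

*Step 1: a dimension count.* A question tests whether $\ell(\sigma)=0$ for a nonconstant affine form $\ell$. For a pair of nodes, $\ell=x_u-x_v$ or $\ell=x_u-j$. Write $F_a$ for F with its values on $\{\ell=0\}$ multiplied by a. Multiplying by $\ell$ raises the order of vanishing by one on this hyperplane and leaves it unchanged elsewhere. Hence

$$\|\ell Q\|_F=\|Q\|_{F_\beta}.$$

Let $F'=\beta F_{1/\beta}$. This function equals F on the hyperplane and $\beta F$ off it. Fix d and $\lambda$, and consider two subspaces of $R_d$:

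$$U=\{P\in R_d:\|P\|_F\le\lambda\},\qquad V=\ell\cdot\{Q\in R_{d-1}:\|Q\|_{\beta F}\le\lambda\}.$$

Since $F'\le F$ and $\|\ell Q\|_{F'}=\|Q\|_{\beta F}$,

$$U+V\subseteq\{P\in R_d:\|P\|_{F'}\le\lambda\}.$$

Since $F_\beta\ge\beta F$,

$$U\cap V=\ell\cdot\{Q\in R_{d-1}:\|Q\|_{F_\beta}\le\lambda\}.$$

The identity $\dim U+\dim V=\dim(U+V)+\dim(U\cap V)$ now gives

$$h_F(d,\lambda)+h_{\beta F}(d-1,\lambda)\ \ge\ h_{F'}(d,\lambda)+h_{F_\beta}(d-1,\lambda).$$

Multiply by $z^d$, sum over d, and integrate over $\lambda$. Using $z\beta=r$, we obtain

$$(1+r)\,G(F)\ \ge\ z\,G(F_\beta)+\beta\,G(F_{1/\beta}). \tag{3}$$

*Step 2: concavity.* For integers j, let $\psi(j)=z^jG(F_{\beta^j})$. Applying (3) to $F_{\beta^j}$ gives

$$(1+r)\psi(j)\ge\psi(j+1)+r\,\psi(j-1).$$

The sequence $r^j$ satisfies the same relation with equality. Therefore the piecewise linear function through the points $(r^j,\psi(j))$ is concave. By (1), $\sum_\xi P_0(\xi)r^{-\xi}=1$. Jensen's inequality then gives

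$$\sum_\xi P_0(\xi)\,z^{-\xi}\,G\big(F_{\beta^{-\xi}}\big)\le G(F). \tag{4}$$

*Step 3: the decision tree.* By conditioning on its random choices, we may assume that the strategy is deterministic. For a transcript $\omega$, define

$$F^\omega(\sigma)=f(\sigma)\Pr(\omega\mid\sigma)\,z^{W(\omega,\sigma)}.$$

An answer with score $\xi$ multiplies $F^\omega$ by $P_0(\xi)r^{-\xi}$ on the hyperplane of the question, and by $P_0(\xi)z^{-\xi}$ off it. Thus

$$F^{\omega\xi}=P_0(\xi)\,z^{-\xi}\,(F^\omega)_{\beta^{-\xi}}.$$

By (4), the potentials of the children of $\omega$ sum to at most $G(F^\omega)$. Truncating the tree and letting the depth grow, we get

$$\sum_{\text{leaves }\omega}G(F^\omega)\le G(f). \tag{5}$$

*Step 4: the leaves.* Suppose that F has value a at one point $\sigma$ and is zero elsewhere. Expand polynomials in the monomials $(x-\sigma)^\alpha$. Then $h_F(d,\lambda)$ counts the $\alpha\in\mathbb N^n$ with $|\alpha|\le d$ and $a\beta^{|\alpha|}>\lambda$. Hence

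$$G(F)=\frac a{1-z}\sum_\alpha r^{|\alpha|}=\frac a{(1-z)(1-r)^n}.$$

By monotonicity, a leaf with output $\hat\sigma$ satisfies $F^\omega(\hat\sigma)\le(1-z)(1-r)^nG(F^\omega)$. Summing over the leaves and using (5) proves the lemma. ∎

### B. Proof of Lemma 2

Each pair of atoms from different slots contributes to $\mathbb EY_\beta$ the probability of whichever atom comes later. This is at least the smaller of their two probabilities, with equality when $\beta=r$. The first claim follows.

At most $t+1+\ln(1+\pi_j/\pi_i)/\ln(1/\beta)$ atoms of slot j precede $(i,t)$. We sum over j and use concavity of the logarithm, the bound $\beta\le\sqrt r$, and $\ln(1+x)\le\sqrt x$. This gives

$$Y_\beta\le k\Big(t+1+\frac{2}{\ln(1/r)}\cdot\frac1{\sqrt{k\pi_i}}\Big).$$

The variable t is geometric, and $\mathbb E[1/(k\pi_i)]\le1$. The second claim follows. ∎

### C. Proof of Lemma 3

Put $z=e^{-\eta}$, so that $\beta\in(r,\sqrt r]$. Let $a_u(0)\ge a_u(1)\ge\cdots$ be the values $\pi_u(i)\beta^t$ of the atoms of $\pi_u$, in sorted order. We bound $G(f)$ by constructing a basis of polynomials with small norms.

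*One record.* Let u have parents $v_1,\dots,v_m$. If a parent v is catalog entry j, read $x_v$ as the constant j. Divide $\prod_{j=1}^k(x_u-j)$ by $\prod_{i=1}^m(x_u-x_{v_i})$, as polynomials in $x_u$, and call the quotient $D_u$. Long division shows that $D_u$ is monic of degree $k-m$ in $x_u$ and has total degree $k-m$.

At a labeling with $f(\sigma)>0$, the parents have distinct labels, so the division is exact there. Consequently $D_u(\sigma)=0$ whenever u occupies a tail slot.

Fix $b\ge0$. Let $t_i$ be the number of atoms of slot i whose value exceeds $a_u(b)$. Then $\sum_{i=1}^kt_i\le b$, and all tail slots have a common value $t_*$ (take $t_*=0$ if $m=k$). Define

$$Q_{u,b}=x_u^{\,b-\sum_{i=1}^kt_i}\ D_u^{\,t_*}\ \prod_{i=1}^m(x_u-x_{v_i})^{t_i}.$$

This polynomial has total degree b, is monic of degree b in $x_u$, and involves no later variable. If $f(\sigma)>0$ and u occupies slot i, it vanishes at $\sigma$ to order at least $t_i$. Hence

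$$\pi_u(i)\,\beta^{\mathrm{ord}_\sigma Q_{u,b}}\le a_u(b). \tag{6}$$

*All records.* For $\mathbf b\in\mathbb N^n$, let $Q_{\mathbf b}=\prod_uQ_{u,b_u}$. In the lexicographic order with $x_n>\dots>x_1$, its leading monomial is $x^{\mathbf b}$. Its total degree is $|\mathbf b|$. Therefore the $Q_{\mathbf b}$ with $|\mathbf b|\le d$ form a basis of $R_d$.

By (2) and (6), $\|Q_{\mathbf b}\|_f\le\prod_ua_u(b_u)$. It follows that

$$h_f(d,\lambda)\le\#\Big\{\mathbf b:|\mathbf b|\le d,\ \prod_ua_u(b_u)>\lambda\Big\}.$$

Integrating and summing,

$$(1-z)(1-r)^nG(f)\le\prod_u\varphi_u,\qquad\varphi_u=(1-r)\sum_{b\ge0}z^ba_u(b).$$

The atom $(i,t)$ has position $b=t+Y_\beta$ in the list. Its term in $\varphi_u$ is therefore $(1-r)\pi_u(i)r^tz^{Y_\beta}$, and so $\varphi_u=\mathbb E\,e^{-\eta Y_\beta}$. Lemma 2 and the inequality $e^{-x}\le1-x+x^2$ for $x\ge0$ give

$$\ln\varphi_u\le-\eta\mu\,c(\pi_u)+Bk^2\eta^2.$$

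Lemma 1 completes the proof. ∎

### D. Proof of Lemma 4

Divide the questions on each slot into *rounds*. A round ends when the total score of the slot reaches a new minimum. By (1), each new minimum is exactly one below the previous one. Thus round $t=0,1,\dots$ of slot i starts at weight $\pi_u(i)r^t$.

During a round, the weight stays at or above its starting value, so the round is not interrupted. The rounds therefore occur in the order of the atoms for $\beta=r$.

On a wrong slot, a round has mean length $1/\mu$ by Wald's identity, and it has finite variance. On the true slot, the score drifts upward and $r^{\text{score}}$ is a martingale. By optional stopping, a round there ends with probability exactly r.

Hence the round that never ends is $(i,t)$ with probability $(1-r)\pi_u(i)r^t$. So $X_u$ is the total length of $Y_r$ wrong rounds, whose lengths are independent of each other and of $Y_r$. Lemma 2 gives both moments. The $X_u$ are independent because the true slots are independent and each loop uses fresh answers.

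The weight of a wrong slot j is a nonnegative martingale starting at $\pi_u(j)$. It reaches $\Gamma$ with probability at most $\pi_u(j)/\Gamma$. Summing over j gives the error bound.

By Wald's identity, the true slot i reaches $\Gamma$ after $O(1+\ln(\Gamma/\pi_u(i)))$ hits in expectation. Finally, $\mathbb E\ln(1/\pi_u(i))\le\ln k$. ∎

### E. Proof of Theorem 1 and Corollary 1

*Lower bound.* Draw independent scores $\xi_1,\xi_2,\dots$ from $P_0$ in advance, and answer the j-th miss with $\xi_j$. Let $S_j=-(\xi_1+\dots+\xi_j)$, so that $W=S_X$. We may assume $\mathbb EX<\infty$. Wald's identity then gives $\mathbb EW=\mu\,\mathbb EX$.

Let $M=-\min_{j\ge0}S_j$, so that $W\ge-M$. Since $r^{S_j}$ is a martingale, $\Pr(M\ge m)\le r^m$. If the strategy errs with probability at most $\delta$, the Cauchy–Schwarz inequality gives

$$\mathbb E[W\mathbf 1\{\text{correct}\}]\le\mu\,\mathbb EX+\mathbb E[M\mathbf 1\{\text{wrong}\}]\le\mu\,\mathbb EX+O(\sqrt\delta).$$

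Let $\gamma\ge1-\delta$ be the success probability. Apply Jensen's inequality, conditionally on success, to Lemma 3:

$$\mathbb E[W\mid\text{correct}]\ge\mu C-Bnk^2\eta+\frac{\ln\gamma}\eta .$$

Combine the two inequalities, let $\delta\to0$, and then let $\eta\to0$. This gives $\mathrm{OPT}\ge C$.

*Upper bound.* Run Algorithm 1 with $\Gamma=\infty$. In the ideal run, v is proportional to the posterior of u's slot, given the answers about u. Let $e_u(j)$ be the probability that the likeliest slot is wrong after j answers. It is nonincreasing in j, since more answers cannot increase the Bayes error.

It is also the probability that question $j+1$ is a miss. Thus $\sum_je_u(j)=c(\pi_u)<\infty$, which implies $Ne_u(N)\to0$.

The actual run errs with probability at most $\sum_ue_u(N)$, and it asks nN questions. Its expected number of misses is therefore at most $C+nN\sum_ue_u(N)$. Letting $N\to\infty$ gives $\mathrm{OPT}\le C$.

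*The corollary.* For $a\ge b>0$, the sum $\sum_{s,t}\min(ar^s,br^t)$ is strictly increasing in a. At $a=b$ it equals $b(1+r)/(1-r)^2$, so the pair contributes $b/\theta^2$ to $c(\pi)$. This proves the inequality and its equality case. A profile uniform on m slots costs $(m-1)/(2\theta^2)$, and one-to-one linkage has $m=n,n-1,\dots,1$. ∎

### F. Proof of Theorem 2

*(a), lower bound.* Let $0\le T\le C-Ak\sqrt n$. By Lemma 2, $C=O(nk)$. Since $X\le T$, Kolmogorov's inequality for the walk $S_j$ gives a constant $A_1$ such that

$$W\le\mu T+A_1k\sqrt n$$

with probability at least $1-\delta/2$. Apply Lemma 3 with $\eta=\eta_0/(k\sqrt n)$. The probability that this bound holds and the output is correct is at most

$$\exp\big(-\eta_0(\mu A-A_1)+B\eta_0^2\big).$$

For large A, this is at most $\delta/2$.

*(a), upper bound.* Run Algorithm 1 with $N=\infty$ and $\Gamma=3n/\delta$, stopping if the budget runs out. By Lemma 4, each of the following holds in the ideal run with probability at least $1-\delta/3$:

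- all labels are correct, by a union bound;
- there are at most $C+O(k\sqrt n)$ misses, by Chebyshev's inequality;
- there are $O(n\ln(nk))$ hits, by Markov's inequality.

*(b), lower bound.* Take a strategy that outputs a clustering, and give it a catalog afterwards. If it outputs more than k clusters, it is wrong. Otherwise, label one record of each cluster, using the loop of Algorithm 1 with the uniform profile and $\Gamma=3k/\delta$.

Whatever the true label, the proof of Lemma 4 shows that each loop asks $O(k)$ questions in expectation and errs with probability at most $1/\Gamma$. So, with $O(k^2)$ further questions, we obtain a labeling strategy whose success probability is lower by at most $2\delta/3$. Now apply (a) with $\delta/3$.

*(b), upper bound.* Let the first record found for each entity serve as its catalog entry. Run Algorithm 1 with $N=\infty$ and $\Gamma=5n/\delta$, with three changes:

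- Skip the slots that have zero weight or whose entity has not appeared.
- Retire a slot, for the current record, when its score reaches $-L$, where $L=\lceil\log_{1/r}\Gamma\rceil$.
- If no slot remains, declare a new entity.

Consider the ideal run, in which all earlier records are clustered correctly. For each record, a wrong slot reaches $\Gamma$ with probability at most $1/\Gamma$. The true slot is retired with probability at most $r^L\le1/\Gamma$.

Suppose that neither event occurs. A record whose entity has appeared then performs a subset of the wrong rounds counted by $X_u$. Its misses and hits are bounded as in (a).

At most k records belong to an entity that has not yet appeared, and each of them performs at most kL wrong rounds. These add $O(k^2\ln(nk))$ questions in expectation. Chebyshev's and Markov's inequalities finish the proof as in (a). ∎

### G. Proof of Theorem 3

Let $B_n$ be the n-th Bell number. We use Stam's construction [18]: choose K with $\Pr(K=k)=k^n/(e\,k!\,B_n)$, and label the records independently and uniformly from $[K]$. The resulting clustering is uniform.

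We have $\mathbb EK^j=B_{n+j}/B_n$ and $B_{n+1}/B_n\sim\kappa$ [19]. By Chebyshev's inequality, $K=(1+o(1))\kappa$ with high probability, meaning with probability $1-o(1)$.

*Lower bound.* Condition on such a value $K=k$. All profiles are uniform, so

$$C=\frac{n(k-1)}{2\theta^2}=(1+o(1))T^*.$$

Since $k\sqrt n+k^2=o(T^*)$, Theorem 2(b) applies for every fixed $\delta$.

*Upper bound: setup.* We run Algorithm 2. A test on a non-matching pair accepts with probability at most $r^{2\Lambda}\le n^{-4}$. There are $O(n^2J)$ tests, so with high probability none accepts falsely. When bounding the cost, we may therefore let every non-matching test continue until it rejects.

A non-matching test of depth a then has mean length $a/\theta$. A matching test has mean length $O(\ln n)$. At depth 1, a matching test rejects with probability at most r, and this probability tends to r.

Each search makes $O(1)$ matching tests in expectation, so these cost $O(n\ln n)=o(T^*)$ in total. For the other costs, we again condition on $K=k\sim\kappa$.

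*Line 1.* Let Z count the searches that fail although the record's entity is already listed. Then $\mathbb EZ\le n_0r^J=o(\kappa)$, and the list has at most $k+Z$ blocks. The expected cost is $O(n_0J\kappa)=o(T^*)$.

A given label remains unlisted with probability $(1-1/k)^{n_0}=(\ln n)^{-3+o(1)}$. So, with high probability, $Z=o(\kappa)$ and at most a fraction $(\ln n)^{-2}$ of the labels is unlisted. We condition on such an outcome.

*Line 2.* The searches are now independent and identically distributed. Suppose that a record's entity is listed, and fix one block of that entity. A block of another entity is tested once in each failed pass. In the last pass it is tested only if it precedes the fixed block. Its expected number of tests is thus at most

$$\frac r{1-r}+\frac12=\frac1{2\theta}.$$

Unlisted entities add $O(\kappa J/\ln^2n)=o(\kappa)$ to the mean cost of a search. The non-matching cost of a search therefore has mean at most $(1+o(1))\kappa/(2\theta^2)$. Its second moment is $O(\kappa^2J^2)$.

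By Chebyshev's inequality, line 2 costs at most $(1+o(1))T^*$ with high probability. It creates $O(n/\ln^2n)=o(\kappa)$ singleton blocks in expectation.

*Line 3.* Call a listed block *regular* if no other listed block has the same entity. With high probability there are $O(\kappa)$ blocks, of which $o(\kappa)$ are not regular.

Fix two regular blocks. Every earlier test between them was rejected, and it added one to their load. Each record of line 2 belongs to one of their two entities with probability $2/k$. Given this, its contribution to their load has bounded second moment and mean tending to $1/(2\theta)$.

The total contribution of line 2 thus has mean $(1+o(1))(\ln n)/\theta$ and variance $O(\ln n)$. On the other hand,

$$\Lambda\sim\frac{2\ln n}{\ln(1/r)},\qquad\text{and}\qquad\ln\frac1r=\ln\frac{1+\theta}{1-\theta}>2\theta .$$

By Chebyshev's inequality, the load is below $\Lambda$ with probability $O(1/\ln n)$. So, with high probability, line 3 makes $o(\kappa^2)$ tests, at a total cost of $o(\kappa^2\ln n)=o(T^*)$.

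*Correctness.* We return to the uniform prior, without conditioning on K. If no test accepts falsely, the true clustering is either the output or a proper coarsening of it.

Any two output clusters have load at least $\Lambda$. Consider a coarsening that puts j pairs of output clusters together. Its posterior probability is at most $r^{\Lambda j}\le n^{-2j}$ times that of the output.

If there are q output clusters, all proper coarsenings together have posterior probability at most

$$(1+n^{-2})^{\binom q2}-1.$$

With high probability $q\le2\kappa$, and this bound is then $o(1)$. Hence, with high probability, Algorithm 2 is correct and asks at most $(1+o(1))T^*$ questions. ∎

## REFERENCES

[1] V. Verroios and H. Garcia-Molina, "Entity resolution with crowd errors," ICDE, 2015.

[2] J. Wang, G. Li, T. Kraska, M. J. Franklin, and J. Feng, "Leveraging transitive relations for crowdsourced joins," SIGMOD, 2013.

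[3] N. Vesdapunt, K. Bellare, and N. Dalvi, "Crowdsourcing algorithms for entity resolution," PVLDB, 2014.

[4] V. K. Yalavarthi, X. Ke, and A. Khan, "Select your questions wisely: For entity resolution with crowd errors," CIKM, 2017.

[5] Q. Lutz, É. de Panafieu, A. Scott, and M. Stein, "Active clustering for labeling training data," NeurIPS, 2021.

[6] A. Mazumdar and B. Saha, "Clustering with noisy queries," NeurIPS, 2017.

[7] J. Xia and Z. Huang, "Optimal clustering with noisy queries via multi-armed bandit," ICML, 2022.

[8] Y. Chen, R. K. Vinayak, and B. Hassibi, "Crowdsourced clustering via active querying: Practical algorithm with theoretical guarantees," HCOMP, 2023.

[9] S. Gupta, P. Staar, and C. de Sainte Marie, "Clustering items from adaptively collected inconsistent feedback," AISTATS, 2024.

[10] R. S. Y. Teo, P. N. Karthik, R. K. Vinayak, and V. Y. F. Tan, "Almost asymptotically optimal active clustering through pairwise observations," arXiv:2602.05690, 2026.

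[11] D. Feldman, "Contributions to the 'two-armed bandit' problem," Ann. Math. Statist., 1962.

[12] K. Sh. Zigangirov, "On a problem in optimal scanning," Theory Probab. Appl., 1966.

[13] D. A. Castañón, "Optimal search strategies in dynamic hypothesis testing," IEEE Trans. Syst. Man Cybern., 1995.

[14] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," SIAM J. Comput., 2013.

[15] S. Ball and O. Serra, "Punctured combinatorial Nullstellensätze," Combinatorica, 2009.

[16] A. Hirschowitz, "La méthode d'Horace pour l'interpolation à plusieurs variables," Manuscripta Math., 1985.

[17] J. A. De Loera et al., "Graph-coloring ideals: Nullstellensatz certificates, Gröbner bases for chordal graphs, and hardness of Gröbner bases," ISSAC, 2015.

[18] A. J. Stam, "Generation of a random partition of a finite set by an urn model," J. Combin. Theory Ser. A, 1983.

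[19] L. Moser and M. Wyman, "An asymptotic formula for the Bell numbers," Trans. Roy. Soc. Canada, 1955.
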